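# How many random starts does robust linear clustering need? Bounds in a contaminated Gaussian model

Claude

*Autonomous unpublished manuscript*

**Summary.** Robust linear clustering fits $k$ affine subspaces of dimension $d$ to data in $\mathbb R^p$ by trimmed orthogonal least squares. It is computed by concentration steps, with each subspace started from $d+1$ random observations. The number of trials that produces one outlier-free start is usually considered more than enough. We show that it can be far too small. We consider well-separated Gaussian groups with spherical errors and an arbitrarily small fixed fraction of shifted observations, for $d\ge2$, large codimension and at least $p^4$ observations per group. The global optimum recovers the groups, and we bound from both sides the probability that a start leads to a comparable solution. For $p=2d$ and suitable variances this probability is $\exp\{-\Theta(d^2)\}$, whereas $\exp\{O(d)\}$ starts of size $2d+1$ suffice. Even trying every start of size $d+1$ can miss the optimal value by a factor $d^{1/4-o(1)}$. For $k=1$ the results concern the usual random starts. For $k\ge2$ they concern starts that take one subset from each group.

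*Keywords:* Trimming, Affine Subspaces, Concentration Steps, Elemental Subsets, Lower Bounds, Random Matrices.

## 1. Introduction

Trimmed estimators are usually computed by improving many random initial fits. García-Escudero et al. (2009) followed this route in their robust version of the linear grouping method of Van Aelst et al. (2006). Given $N$ observations in $\mathbb R^p$ and a trimming level $\alpha$, they minimize

$$V(H)=\min_{\#Y=[N(1-\alpha)]}\ \frac1{\#Y}\sum_{x\in Y}d(x,H)^2. \tag{1}$$

Here $Y$ ranges over subsets of the data, $H$ is a set of $k$ affine subspaces of dimension $d$, and $d(x,H)$ is the distance to the nearest of them. Their algorithm starts each subspace from an *elemental* subset of $d+1$ observations and applies concentration steps in the manner of Rousseeuw and Van Driessen (1999).

In their Section 4 they consider the number of trials needed to obtain, with probability 0.95, an outlier-free start with $d+1$ observations from each group. They regard this number as much larger than necessary, since concentration steps should repair any reasonable start. For fixed group proportions and contamination, it is $\exp\{O(d)\}$.

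Counts of this kind go back to Fischler and Bolles (1981). Arias-Castro and Wang (2017) analyzed them for subspaces without noise. With noise, outlier-free minimal subsets are known to give poor fits at times, and larger or better spread subsets have been proposed (Chum et al. 2003, Tran et al. 2014). Hawkins and Olive (2002) showed that regression algorithms using a fixed number of elemental subsets can be inconsistent. Trapote-Reglero et al. (2026) identify initialization as a main obstacle to trimmed clustering in higher dimensions. Lederman et al. (2026) prove that Lloyd's algorithm stalls when the noise is high and the dimension is much larger than the sample size. These works do not determine how noise affects the number of starts needed to fit subspaces to a large sample.

We show that noise can change the order of the exponent. Our example is the situation that García-Escudero et al. (2009, Remark 1) describe as ideal, with a small fraction of outliers added. Write $q=p-d$ and $m=\min(d,q)$. Let the errors have unit variance, and let $\lambda$ be the smallest variance along the subspaces. Under the assumptions of Section 2, the relevant exponent is

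$$\Gamma=\min\Big\{\Big(\frac{dq}{\lambda}\Big)^{4/3},\ \frac{dq\sqrt m}{\lambda}\Big\}. \tag{2}$$

A start with one elemental subset from each group succeeds with probability between $e^{-C(\Gamma+d)}$ and $Ce^{-c\Gamma}$, with no limit on the number of concentration steps. The two exponents have the same order when $\Gamma\ge d$, and $\Gamma$ can be of order $p^2$. Suitably larger subsets reduce the exponent to $O(d+\Gamma/d)$, although they are less often free of outliers.

Section 2 presents the model and Section 3 describes which starts fail and which succeed. The main results are in Section 4, followed by examples and a discussion. All proofs are in the appendix.

## 2. Model and sample problem

Fix $k\ge1$ and $0<\varepsilon<\alpha$ with $k\alpha+\varepsilon<1$. Throughout, $c$ and $C$ are positive constants depending only on $(k,\alpha,\varepsilon)$, whose values may change between occurrences.

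Let $e$ be the last vector of the canonical basis, and put

$$\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_{d-1},\lambda),\qquad \Sigma=\operatorname{diag}(\Lambda,I_q),\qquad \Sigma_0=\operatorname{diag}(\Lambda,0).$$

The data are $k$ groups of $n$ observations, so that $N=kn$:

$$X_{ji}=a_j+\Sigma^{1/2}\xi_{ji}+\delta s_{ji}e,\qquad a_j=jRe .$$

The $\xi_{ji}$ are standard normal vectors. Each $s_{ji}$ equals $0$ with probability $1-\varepsilon$ and each of $\pm1$ with probability $\varepsilon/2$. All these variables are independent. Observations with $s=0$ are *regular* and the others are *outliers*. The regular observations of group $j$ have spherical errors around $h_j^*=a_j+\mathbb R^d\times\{0\}$.

All results assume

$$d\ge2,\quad q\ge q_0,\quad n\ge p^4,\quad \lambda\ge K\sqrt q,\quad \lambda_1,\dots,\lambda_{d-1}\ge T\lambda,\quad \delta^2=L\lambda. \tag{3}$$

The constants $L,T,K,q_0$ depend only on $(k,\alpha,\varepsilon)$ and are chosen in the appendix. If $k\ge2$, the separation $R$ is taken large enough in terms of all the other parameters. The appendix defines an event $\Omega$, depending only on the sample, with

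$$\mathbb P(\Omega^c)\le e^{-n/(3p)}. \tag{4}$$

We measure the error of a subspace $h$ for group $j$ by

$$D_j(h)=\mathbb E\,d(a_j+\Sigma_0^{1/2}\xi,\,h)^2,$$

the mean squared distance to $h$ of a noise-free point of the group. It is at least $\lambda$ times the sum of the squared sines of the principal angles between $h$ and $h_j^*$. The next result shows that the criterion itself works well in this model.

**Proposition 1.** *On $\Omega$:*

*(a) $\min_H V(H)\le q+C\sqrt q$.*

*(b) For every $H$ and every $j$, $\ \min_{h\in H}D_j(h)\le C_1\{(V(H)-q)_++\sqrt q\}$, where $C_1=C_1(k,\alpha,\varepsilon)$.*

Put $\theta=1/(8C_1)$ and call $H$ *acceptable* if $V(H)\le q+\theta\lambda$. We take $K$ so large that both $\sqrt q$ and the term $C\sqrt q$ in (a) are at most $\theta\lambda/2$. Then, on $\Omega$:

- every optimal $H$ is acceptable;
- every acceptable $H$ fits each group with error at most $\lambda/4$;
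- every unacceptable $H$ exceeds the optimal value by at least $\theta\lambda/2$.

## 3. Algorithm

The *fit* to a set of at least $d+1$ observations is the affine subspace through their mean spanned by their first $d$ principal components. A *concentration step* retains the $[N(1-\alpha)]$ observations nearest to $H$, assigns each to its nearest subspace, and replaces each subspace by the fit to its observations. It never increases $V$.

A *$\nu$-start* draws $\nu$ observations at random, without replacement, from each group and takes the $k$ fits. It is *elemental* if $\nu=d+1$. For $k=1$ this is Step 2 of the original algorithm. For $k\ge2$ it is that step conditioned on the $k$ subsets coming one from each group. A start *succeeds* if some number of concentration steps leads from it to an acceptable $H$.

**Remark 1.** The original algorithm first divides each variable by its median absolute deviation. We omit this step, but it does not remove the counterexamples. Every continuous real function on the unit sphere is constant on some orthonormal basis (Yamabe and Yujobô 1950). Hence the sample can be rotated so that all variables have the same median absolute deviation. The scaling then multiplies the data by a constant, and the remaining steps are equivariant under rotations and dilations.

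Let $\Pi$ be the orthogonal projection onto the complement of the directions of $h$, and define

$$\tau(h)=\|\Sigma^{1/2}\Pi\Sigma^{1/2}\|_F=\|\Pi\Sigma\Pi\|_F .$$

For a subspace $h$ attached to group $j$, let $z$ be the vector from $a_j$ to its nearest point in $h$. The squared distance from a regular observation to $h$ has mean and variance

$$\mu(h)=\operatorname{tr}(\Pi\Sigma)+\|z\|^2,\qquad 2\tau(h)^2+4\|\Sigma^{1/2}z\|^2. \tag{5}$$

When $\tau(h)$ is large, the variation of these distances hides the shift of the outliers. The next result says that the damage is permanent.

**Proposition 2.** *On $\Omega$, suppose that a start $\{h_1,\dots,h_k\}$ has $\tau(h_j)\ge T\lambda/2$ for some $j$. Then, after any positive number of concentration steps, all $k$ subspaces have $D_j\ge\lambda/2$. In particular, the start does not succeed.*

There is a converse. Given an interval $I$ of length $\lambda$, call $h$ *$I$-narrow* if

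$$\tau(h)\le\lambda/2,\qquad \|\Sigma^{1/2}z\|\le\lambda,\qquad |\langle z,e\rangle|\le\sqrt\lambda,\qquad \mu(h)\in I .$$

**Proposition 3.** *On $\Omega$, a start whose subspaces are all $I$-narrow for the same $I$ succeeds in one step.*

## 4. Number of random starts

**Theorem 1.** *Assume (3). Let $\pi$ be the probability, over the sample and the start, that an elemental start succeeds.*

*(a) We have*
$$e^{-C(\Gamma+d)}\le\pi\le Ce^{-c\Gamma}.$$
*The upper bound also holds conditionally on the start being free of outliers.*

*(b) At least $ce^{c\Gamma}$ independent elemental starts are needed to obtain a success with probability 0.95. If $n$ is large enough in terms of the other parameters, $e^{C(\Gamma+d)}$ of them suffice.*

*(c) If $\Gamma\ge Cd\log n$, then with probability at least $1-1/n$ no elemental start succeeds.*

The reason is that an elemental fit inverts a square random matrix. Its small singular values amplify the errors, and $\tau$ is small only when many of them are atypically large. A rectangular matrix does not have this defect.

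**Theorem 2.** *Assume (3) and let $\nu=1+\max\{2d,\lceil Kq\sqrt m/\lambda\rceil\}$. Then $\nu\le C(d+\Gamma/d)$, and $e^{C\nu}$ independent $\nu$-starts contain a successful one with probability at least 0.95.*

Theorem 2 holds for every $n\ge p^4$, including the sample sizes at which all elemental starts fail.

## 5. Examples

### 5.1. Equal dimension and codimension

Let $p=2d$, with $d$ large. Then $\Gamma=(d^2/\lambda)^{4/3}$, and Theorem 2 uses $\nu=2d+1$. For $\lambda=K\sqrt d$, an elemental start succeeds with probability $\exp\{-\Theta(d^2)\}$. Using $2d+1$ points in place of $d+1$ brings the number of starts down to $\exp\{O(d)\}$.

Now take $n=p^4$ and $\lambda=c\,d^{5/4}(\log d)^{-3/4}$, with $c$ small enough for Theorem 1(c) to apply. With probability tending to one, every elemental start, iterated to convergence, ends at some $H$ with

$$\frac{V(H)}{\min V}\ge\frac{d+\theta\lambda}{d+C\sqrt d}\ge \frac{c\,d^{1/4}}{(\log d)^{3/4}}.$$

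Already for $k=1$, therefore, no number of random starts gives the algorithm an approximation factor independent of the dimension.

### 5.2. Planes among many variables

Let $k=1$, $d=2$ and $\lambda=K\sqrt q$. About $3(1-\varepsilon)^{-3}$ trials give an outlier-free start with probability 0.95, whatever the value of $p$. Here $\Gamma$ is of order $\sqrt p$, so a start succeeds with probability $\exp\{-\Theta(\sqrt p)\}$. Any fixed number of starts fails with probability tending to one as $p$ grows.

## 6. Discussion

In this model, the subset size that best avoids outliers can be a very poor size for starting the algorithm. The difficulty is not a small-sample effect, since the upper bound in Theorem 1(a) holds for all $n\ge p^4$. It does not come from the criterion either, by Proposition 1.

The results have several limits. They do not cover lines or subspaces of small codimension. For $k\ge2$ we have analyzed the starts on which the usual count is based, and have not excluded that starts mixing different groups do better. The constants are large and the condition $n\ge p^4$ has not been optimized, so the theorems give orders of growth and not numerical recommendations. Finally, the lower bound concerns this algorithm and does not say that the example is hard for every method.

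## 7. Appendix: Proofs

We choose $L,T,K,q_0$ in this order, each sufficiently large. In Sections 7.1–7.3 the constants $c,C$ do not depend on these choices. When working within group $j$ we move $a_j$ to the origin. Write $\gamma$ for the standard normal measure and $\xi''$ for the last $q$ coordinates of $\xi$, and put

$$J=\operatorname{diag}(I_d,0),\qquad \beta=(1-k\alpha-\varepsilon)/2,\qquad \eta=p^{-1/2}.$$

A *normal matrix* has independent standard normal entries. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are in decreasing order. Besides standard concentration inequalities, we use the following results, in which the constants are absolute.

**(F1)** If $f\ne0$ is a polynomial of degree at most two, then $\mathbb P\{|f(\xi)|\le t(\mathbb Ef(\xi)^2)^{1/2}\}\le C\sqrt t$ (Carbery and Wright 2001).

**(F2)** A $N(u,I)$ vector conditioned on a convex set of positive measure has covariance at most $I$ (Brascamp and Lieb 1976).

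**(F3)** Let $w_1\le\dots\le w_m$ be the squared singular values of an $m\times m$ normal matrix. For $l\le m/2$, we have $cl^2/m\le w_l\le Cl^2/m$ with probability at least $1-Ce^{-cl^2}$ (Szarek 1991). Also $\mathbb P(w_1\le t^2/m)\le Ct$ (Edelman 1988).

**(F4)** For an $a\times b$ normal matrix with $a\ge b$, each of the events $\sigma_1>\sqrt a+\sqrt b+t$ and $\sigma_b<\sqrt a-\sqrt b-t$ has probability at most $e^{-t^2/2}$ (Davidson and Szarek 2001).

Let $P_n$ be the empirical distribution of the pairs $(\xi,s)$ in a group, and $P$ their true distribution. The event $\Omega$ requires the following for every group $j$.

(i) $|P_n(A)-P(A)|\le\eta$ for all sets $A=\{s=t,\ f(\xi)\le0,\ g(\xi)\le0\}$, where $f,g$ are polynomials of degree at most two and either inequality may be strict.

(ii) $P_n\langle w,\xi\rangle^2\le2$ for every unit vector $w$.

(iii) $P_n\big|\|\xi''\|^2-q\big|\le2\sqrt q$.

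(iv) If $h$ is the fit to a subset of group $j$ and $\tilde h$ is the fit to a subset of another group, then every observation of group $j$ is closer to $h$ than to $\tilde h$, and $D_j(\tilde h)\ge\lambda$.

The sets in (i) have VC dimension $O(p^2)$, so the expected maximal deviation is at most $Cp/\sqrt n\le\eta/2$. By the bounded differences inequality, (i) fails with probability at most $e^{-n/(2p)}$. Conditions (ii) and (iii) fail with probability at most $e^{-cn}$, by (F4) and Bernstein's inequality.

For (iv), note that the fit to standard normal vectors is almost surely unique and has uniformly distributed directions. By absolute continuity, each of the finitely many fits in our sample is almost surely unique and does not contain the direction $e$. The probability of (iv) thus tends to one as $R\to\infty$, and we take $R$ so that it exceeds $1-e^{-n}$. This proves (4).

On $\Omega$, every set $Y$ of $[N(1-\alpha)]$ observations satisfies

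$$\Big|\frac1{\#Y}\sum_Y\|\xi''\|^2-q\Big|\le C\sqrt q. \tag{6}$$

Moreover, the number of regular observations of each group in $Y$ is at least

$$n-(kn\alpha+1)-(\varepsilon+\eta)n\ge(\beta+\eta)n. \tag{7}$$

By (iv) and (7), throughout a run each subspace is fitted to observations of its own group. The retained part of that group lies between the open and closed strips of some radius $r$ around the current subspace. Since (i) covers both strips, ties do not affect the estimates below.

### 7.1. Proof of Proposition 1

Since $\varepsilon+\eta<\alpha$, we may take a set $Y$ of regular observations. Part (a) follows from (6) with $H=\{h_1^*,\dots,h_k^*\}$.

For (b), put $\Delta_h=d(X,h)^2-\|\xi''\|^2$. We first show that, for every $h$ and $t\ge0$,

$$P(\Delta_h<-t\mid s)\le e^{-t/4}. \tag{8}$$

Write $\Sigma^{1/2}\xi$ as the sum of $G\sim N(0,\operatorname{diag}(\lambda I_d,I_q))$ and an independent vector in $\mathbb R^d\times\{0\}$. Given the latter vector and $s$, we have $\Delta_h=d(G,\tilde h)^2-\|G''\|^2$ for a translate $\tilde h$ of $h$. With $\rho=1-1/\lambda\ge1/2$, the conditional mean of $e^{-\rho\Delta_h/2}$ is

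$$\frac{\int\exp\{-\|x\|^2/(2\lambda)-\rho\, d(x,\tilde h)^2/2\}\,dx}{\int\exp\{-\|x\|^2/(2\lambda)-\rho\|x''\|^2/2\}\,dx}\le1 .$$

Indeed, the numerator is invariant under rotations of $\tilde h$ and is largest when $\tilde h$ contains the origin. Markov's inequality gives (8).

Since $(\Delta_h)_-\le\|\xi''\|^2$, conditions (i) and (iii) give, in every group,

$$P_n(\Delta_h)_-\le\int_0^q(e^{-t/4}+3\eta)\,dt+2\sqrt q\le C\sqrt q .$$

Let $\Delta_H=\min_{h\in H}\Delta_h$ and $w=(V(H)-q)_++\sqrt q$. By the last bound and (6), the average of $(\Delta_H)_+$ over the observations retained by $H$ is at most $Cw$.

By (7) and Markov's inequality, at least $\beta n/2$ regular observations of group $j$ have $\Delta_H\le Cw$. Some $h\in H$ therefore has $\Delta_h\le Cw$ for at least $\beta n/(2k)$ of them. Using (i), (8) and $w\ge\sqrt q$, we get

$$P(|\Delta_h|\le Cw\mid s=0)\ge\beta/(4k).$$

Now (F1) yields $\mathbb E(\Delta_h\mid s=0)\le Cw$. On the other hand, $D_j(h)=\operatorname{tr}(\Pi\Sigma_0)+\|z\|^2$ and $\Sigma_0\succeq\lambda J$, so

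$$\mathbb E(\Delta_h\mid s=0)=D_j(h)-\operatorname{tr}(\Pi J)\ge(1-1/\lambda)D_j(h).$$

This proves (b). □

### 7.2. Proof of Proposition 2

We measure how close $h$ comes to containing the shift of the outliers by

$$\omega(h)=\min\{\|u\|:\ \delta e-\Sigma^{1/2}u\text{ is parallel to }h\}=\max_{y\perp h,\ y\ne0}\frac{\langle\delta e,y\rangle}{\|\Sigma^{1/2}y\|}.$$

We shall find a constant $U$ such that the first step enters the set $\{\omega\le U\}$ and no later step leaves it. Two lemmas are needed.

**Lemma 1.** *Let $A$ be convex with $\gamma(A)\ge\beta$, let $U>0$, and put $\kappa=\beta^2e^{-U^2}$. On the ball $\|u\|\le U$ we have $\gamma(A-u)\ge\kappa$, and the map $\phi(u)=\mathbb E(\xi\mid\xi+u\in A)$ is Lipschitz with constant $1-\kappa^2/2$.*

*Proof.* The Cauchy–Schwarz inequality gives $\gamma(A)^2\le\gamma(A-u)e^{\|u\|^2}$, which is the first claim.

The Jacobian of $\phi$ is $\operatorname{Cov}(\xi\mid\xi+u\in A)-I$. This covariance is at most $I$ by (F2). Every one-dimensional conditional marginal has density at most $(\sqrt{2\pi}\,\kappa)^{-1}$, and hence variance at least $2\pi\kappa^2/12\ge\kappa^2/2$. The Jacobian therefore has norm at most $1-\kappa^2/2$. □

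Consider a step that replaces the subspace $h$ of group $j$ by $h'$, with trimming radius $r$. For $t\in\{-1,0,1\}$, put

$$Q_t(\xi)=d(\Sigma^{1/2}\xi+t\delta e,h)^2,\qquad A_t=\{\xi:Q_t(\xi)\le r^2\}.$$

By (7) and (i), $\gamma(A_0)\ge\beta$. Let $\hat u=\operatorname{Cov}(\xi,s)/\operatorname{Var}(s)$, computed over the retained observations of the group. Let $u^*$ be the same quantity under $P$ conditioned on $\xi\in A_s$.

**Lemma 2.** *Suppose that $\max\{\gamma(A_1),\gamma(A_{-1})\}\ge\kappa$. If $L$ and $q$ are large enough in terms of $\kappa$, then on $\Omega$*

$$\|\hat u\|^2\le\frac{8}{\beta^2\varepsilon\kappa},\qquad \|\hat u-u^*\|\le C_\kappa p^{-1/4},\qquad \omega(h')\le\|\hat u\|+C_\kappa L^{-1/2}.$$

*Proof.* At least $\beta n$ retained observations have $s=0$, and at least $\varepsilon\kappa n/4$ share a nonzero value of $s$. The retained variance $v$ of $s$ thus satisfies $\beta\varepsilon\kappa/4\le v\le1$. By (ii), the retained covariance of $\xi$ is at most $(2/\beta)I$. The first bound follows from the Cauchy–Schwarz inequality.

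For a unit vector $w$, truncate $\langle w,\xi\rangle$ at $\pm\eta^{-1/2}$. Apply (i) to the tail probabilities of the truncated variable, and use second moments for the remainder. This gives

$$\big\|P_n(\xi\,1\{s=t,\text{ retained}\})-P(\xi\,1\{s=t,\ \xi\in A_t\})\big\|\le5\sqrt\eta .$$

The corresponding masses differ by at most $\eta$. The slopes $\hat u$ and $u^*$ are the same rational function of these bounded vectors and masses, with denominators bounded below in terms of $\kappa$. This proves the second bound.

For the third, put $b=\delta e+\Sigma^{1/2}\hat u$. Regression on $s$ decomposes the retained covariance of $X$ as

$$S=v\,bb^{\mathsf T}+\Sigma^{1/2}\Psi\Sigma^{1/2},\qquad 0\preceq\Psi\preceq(2/\beta)I .$$

The $d$th eigenvalue of $\Sigma$ is $\lambda$. By interlacing, the $(d+1)$th eigenvalue of $S$ is at most $2\lambda/\beta$. For $y\perp h'$ it follows that

$$\|Sy\|\le\{(2\lambda/\beta)\,y^{\mathsf T}Sy\}^{1/2}\le C\sqrt\lambda\,\big(|\langle b,y\rangle|+\|\Sigma^{1/2}y\|\big).$$

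Since $\Sigma^{1/2}e=e$, we also have

$$\langle e,Sy\rangle=v\langle e,b\rangle\langle b,y\rangle+\langle e,\Psi\Sigma^{1/2}y\rangle,\qquad \langle e,b\rangle\ge\delta-\|\hat u\|\ge\delta/2 .$$

Combining these relations and dividing by $\sqrt\lambda$ gives

$$(v\sqrt L/2-C)\,|\langle b,y\rangle|\le C\|\Sigma^{1/2}y\|.$$

The claim follows from $\langle\delta e,y\rangle=\langle b,y\rangle-\langle\hat u,\Sigma^{1/2}y\rangle$. □

Set $U=1+\{32/(\beta^3\varepsilon)\}^{1/2}$ and $\kappa=\beta^2e^{-U^2}$.

*The first step.* Suppose that $\tau(h)\ge T\lambda/2$. By (5) and (F1),

$$\gamma\{|Q_0-r^2|\le\delta^2\}\le C(L/T)^{1/2}\le\beta/2$$

when $T$ is large relative to $L$. The parallelogram law gives $Q_1+Q_{-1}\le2Q_0+2\delta^2$. Hence $A_1\cup A_{-1}$ contains $\{Q_0\le r^2-\delta^2\}$, which has measure at least $\beta/2$. Lemma 2, with $\beta/4$ in place of $\kappa$, gives $\omega(h')\le U$.

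*The later steps.* Suppose that $\omega(h)\le U$, and let $u$ attain the minimum defining $\omega(h)$. The strip is invariant under translations parallel to $h$, so $A_t=A_0-tu$. Since $A_0$ is convex, Lemma 1 gives $\gamma(A_{\pm1})\ge\kappa$.

The slope $u^*$ is a convex combination of the pairwise slopes $\{\phi(tu)-\phi(t'u)\}/(t-t')$. Hence $\|u^*\|\le(1-\kappa^2/2)U$, and Lemma 2 gives

$$\omega(h')\le(1-\kappa^2/2)U+C_\kappa(p^{-1/4}+L^{-1/2})\le U$$

for large $L$ and $q_0$.

*The error.* Suppose that $D_j(h)<\lambda/2$. Then

$$\|(I-\Pi)e\|^2\le\operatorname{tr}\{(I-\Pi)(I-J)\}=\operatorname{tr}(\Pi J)\le D_j(h)/\lambda<1/2 .$$

The vector $y=\Pi e$ therefore satisfies $\langle e,y\rangle\ge1/2$ and $\|\Sigma^{1/2}y\|^2\le D_j(h)+1\le\lambda$. Thus $\omega(h)\ge\sqrt L/2>U$.

It follows that the subspace of group $j$ has $D_j\ge\lambda/2$ after every step. The other subspaces do too, by (iv). None of these iterates is acceptable, and neither is the start, because $V$ does not increase. □

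### 7.3. Proof of Proposition 3

Fix $\mu_0\in I$ and consider one of the starting subspaces $h$. From $\|\Pi\Sigma\Pi\|\le\lambda/2$ we get $\|\Pi J\|^2\le1/2$. Since $h$ and $h_j^*$ have the same dimension, $\|(I-\Pi)(I-J)\|=\|\Pi J\|$. Thus $\|\Pi e\|^2\ge1/2$.

The normal variable $\zeta=\langle\Pi e,\Sigma^{1/2}\xi\rangle$ has variance at most $\lambda/2$, and $\operatorname{Var}Q_0\le5\lambda^2$ by (5). Outside a set of measure $C/L^2$, we therefore have

$$|Q_0-\mu_0|<\delta^2/8,\qquad |\zeta|\le\delta/16 .$$

Also $|\langle z,e\rangle|\le\delta/16$ for large $L$. When these inequalities hold,

$$Q_{\pm1}-Q_0=\delta^2\|\Pi e\|^2\pm2\delta(\zeta-\langle z,e\rangle)\ge\delta^2/4,$$

and so $Q_0<\mu_0+\delta^2/8<Q_{\pm1}$.

Take $L$ large and $\eta\le L^{-2}$. By (i) and $\varepsilon<\alpha$, at least $N(1-\alpha)$ observations have squared distance at most $\mu_0+\delta^2/8$. At most $CN/L^2$ of these are outliers, so at most $CN/L^2$ outliers are retained.

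The new fits do at least as well on the retained observations as the true subspaces. The squared distance of an observation to its true subspace is at most

$$\|\xi''\|^2+(\delta^2+2\delta|\langle\xi,e\rangle|)1\{s\ne0\}.$$

By (6), (ii) and the Cauchy–Schwarz inequality, the new value of $V$ is at most

$$q+C\sqrt q+C(\delta^2/L^2+\delta/L)\le q+C\sqrt q+C\lambda/\sqrt L\le q+\theta\lambda$$

for large $L$ and $K$. □

### 7.4. Proof of Theorem 1

We first show that the condition on $\tau$ is the only costly part of being narrow.

**Lemma 3.** *Let $h$ be the fit to $\nu\ge d+1$ independent regular observations of a group. There is a nonrandom interval $I$, the same for all groups, such that*

$$\mathbb P(h\text{ is }I\text{-narrow})\ge\mathbb P\{\tau(h)\le\lambda/2\}/(8\sqrt m).$$

*Proof.* We have $z=\Pi\bar X$, where $\bar X\sim N(0,\Sigma/\nu)$ is independent of $\Pi$. Condition on $\Pi$, with $\tau\le\lambda/2$. As $\nu\ge3$,

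$$\mathbb E\|\Sigma^{1/2}z\|^2=\frac{\tau^2}{\nu}\le\frac{\lambda^2}{12},\qquad \mathbb E\langle z,e\rangle^2\le\frac\lambda6,\qquad \operatorname{Var}\|z\|^2=\frac{2\tau^2}{\nu^2}\le\frac{\lambda^2}{18}.$$

With probability at least $1/2$, both conditions on $z$ hold and $\mu(h)$ is within $\lambda$ of $(1+1/\nu)\operatorname{tr}(\Pi\Sigma)$.

The matrix $\Pi(\Sigma-I)\Pi$ has rank at most $m$ and lies between $0$ and $\Pi\Sigma\Pi$. Hence $q\le\operatorname{tr}(\Pi\Sigma)\le q+\sqrt m\lambda/2$. So $\mu(h)$ lies in a fixed interval of length $3\sqrt m\lambda$. Cover it by at most $4\sqrt m$ intervals of length $\lambda$ and choose the most probable. □

Orthonormal contrasts of $d+1$ observations form a matrix $[Z\Lambda^{1/2},E]$, where $Z$ is a $d\times d$ normal matrix. Given the values of $s$, the $d\times q$ matrix $E$ is an independent normal matrix, apart from a shift in its last column. This shift is zero for regular observations.

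With $B=Z^{-1}E$, the directions of the elemental fit are the vectors $(\Lambda^{1/2}w,B^{\mathsf T}w)$. The upper left $d\times d$ block $F$ of $\Sigma^{1/2}\Pi\Sigma^{1/2}$ therefore satisfies

$$y^{\mathsf T}Fy=\min_w\{\|\Lambda^{1/2}(y-w)\|^2+\|B^{\mathsf T}w\|^2\},\qquad \|F\|_F\le\tau\le\|F\|_F+\sqrt q. \tag{9}$$

We shall also use a symmetry. If $Z$ and $G$ are independent normal matrices of sizes $a\times a$ and $a\times b$, the law of the nonzero singular values of $Z^{-1}G$ is unchanged when $a$ and $b$ are exchanged. Indeed, the row space of $[I,Z^{-1}G]$ is uniformly distributed, and so is its orthogonal complement, the row space of $[-(Z^{-1}G)^{\mathsf T},I]$.

**Lemma 4.** *For an elemental fit, conditionally on any values of $s$, we have $\mathbb P(\tau<T\lambda/2)\le Ce^{-c\Gamma}$.*

*Proof.* For $1\le i<m$, put $t=\min\{T\lambda,\sigma_{i+1}(B)^2\}$. Then $\Lambda\succeq tP_1$ and $BB^{\mathsf T}\succeq tP_2$ for orthogonal projections $P_1,P_2$ of ranks $d-1$ and $i+1$. Their ranges meet in dimension at least $i$. For a unit vector $y$ in the intersection, (9) gives

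$$y^{\mathsf T}Fy\ge t\min_w\{(1-\langle w,y\rangle)^2+\langle w,y\rangle^2\}=t/2 .$$

Thus $\tau\ge\sqrt i\,t/2$, and it is enough to find $i$ such that

$$\sqrt i\,\sigma_{i+1}(B)^2\ge T\lambda \tag{10}$$

with probability at least $1-Ce^{-c\Gamma}$.

Deleting the last column of $B$ cannot increase its singular values. By the symmetry above, we may then replace $B$ by $Z^{-1}G$, with normal matrices of sizes $a\times a$ and $a\times b$, where $a=\min(d,q-1)\ge2$ and $b=\max(d,q-1)\ge100$.

Let $g=c_0\Gamma$, with $c_0<1$ to be chosen. We may assume $g\ge4$, since otherwise the bound is trivial. Put

$$l=\min\{\lfloor\sqrt g\rfloor,\ \lceil3a/4\rceil,\ \lfloor b/50\rfloor\}.$$

Then $l\ge2$ and $l\ge c\min(\sqrt g,m)$.

With probability at least $1-Ce^{-cg}$, the matrix $Z$ has $l$ squared singular values at most $Cg/a$. If $\sqrt g\le a/2$, this is (F3). Otherwise $a^2<4g$, so $\|Z\|_F^2\le16g$ with probability at least $1-e^{-2g}$. In that event fewer than $a/4$ squared singular values exceed $64g/a$.

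Project $G$ onto the corresponding $l$ left singular vectors of $Z$. This gives an $l\times b$ normal matrix $G_0$, and

$$\sigma_{i+1}(Z^{-1}G)^2\ge\frac{a}{Cg}\,\sigma_{i+1}(G_0)^2,\qquad i=\lfloor l/2\rfloor .$$

The function $f(G_0)=\{\sum_r(\sigma_r(G_0)-\sqrt b)^2\}^{1/2}$ is 1-Lipschitz in the Frobenius norm, and

$$\mathbb Ef^2\le\mathbb E\|G_0G_0^{\mathsf T}-bI\|_F^2/b=l(l+1)\le0.03\,lb .$$

If $\sigma_{i+1}(G_0)<\sqrt b/2$, then $f^2\ge lb/8$. By Gaussian concentration, this has probability at most $e^{-clb}$. Moreover $lb\ge cg$, because $g\le\Gamma\le dq\le2ab$.

Outside these exceptional events,

$$\sqrt i\,\sigma_{i+1}(Z^{-1}G)^2\ge c\,dq\,\min\{g^{-3/4},\sqrt m/g\}\ge c\,c_0^{-3/4}\lambda,$$

by (2). Here $c$ is absolute, so a small enough $c_0$ gives (10). □

**Lemma 5.** *For an elemental fit to regular observations, $\mathbb P(\tau\le\lambda/2)\ge\frac14e^{-C\Gamma}$.*

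*Proof.* By (9), $F\preceq BB^{\mathsf T}$. Since $\sqrt q\le\lambda/4$, it suffices to have $\|BB^{\mathsf T}\|_F\le\lambda/4$.

Put $M=\max(d,q)$. By symmetry, take $B=Z^{-1}G$ with $Z$ of size $m\times m$ and $G$ of size $m\times M$. For $W=ZZ^{\mathsf T}$,

$$\mathbb E(\|BB^{\mathsf T}\|_F^2\mid Z)=(M^2+M)\operatorname{tr}W^{-2}+M(\operatorname{tr}W^{-1})^2\le3M^2\operatorname{tr}W^{-2}. \tag{11}$$

Let $\mathcal W$ be the set of symmetric matrices whose increasing eigenvalues satisfy $w_i\ge c_1i^2/m$ for all $i$. For a small absolute $c_1$, we have $\mathbb P(W\in\mathcal W)\ge1/2$. To see this, sum the first bound in (F3) over $l_0\le l\le m/2$, with $l_0$ a large constant. The remaining indices are covered by monotonicity and the second bound in (F3).

We now translate the Wishart density, as in the classical calculation of the law of its smallest eigenvalue (Edelman 1988). The density of $W$ is proportional to $(\det W)^{-1/2}e^{-\operatorname{tr}W/2}$. For $t>0$, therefore,

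$$\mathbb P(W\in\mathcal W+tI)\ge\tfrac12e^{-mt/2}\prod_{i=1}^m\Big(1+\frac{mt}{c_1i^2}\Big)^{-1/2}\ge\tfrac12e^{-Cmt}.$$

On this event,

$$\operatorname{tr}W^{-2}\le\sum_{i=1}^m(t+c_1i^2/m)^{-2}\le\min\{mt^{-2},\ C\sqrt m\,t^{-3/2}\}.$$

Take $t=C_2\Gamma/m$, with $C_2\ge1$. Since $mM=dq$, either case of (2) bounds (11) by $CC_2^{-3/2}\lambda^2$. For a large absolute $C_2$ this is at most $\lambda^2/32$. Markov's inequality finishes the proof. □

We can now prove the theorem.

(a) Proposition 2 and Lemma 4 give $\pi\le Ce^{-c\Gamma}+\mathbb P(\Omega^c)$. Proposition 3 and Lemmas 3 and 5 give $\pi\ge\pi_0-\mathbb P(\Omega^c)$, where

$$\pi_0=\Big\{\frac{(1-\varepsilon)^{d+1}e^{-C\Gamma}}{32\sqrt m}\Big\}^k .$$

Since $\Gamma+d\le p^2$ and $\mathbb P(\Omega^c)\le e^{-p^3/3}$, the exceptional probability is negligible in both bounds. It remains so after division by $(1-\varepsilon)^{k(d+1)}$, which gives the conditional statement.

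(b) Necessity follows from (a) and a union bound. For sufficiency, take $\lceil3/\pi_0\rceil$ starts. As $n\to\infty$, they use disjoint observations with probability tending to one, and $\mathbb P(\Omega)\to1$. Disjoint starts are $I$-narrow independently of each other. The lower limit of the success probability is thus at least $1-e^{-3}>0.95$.

(c) The first group has at most $n^{d+1}$ elemental subsets. By Lemma 4 and Proposition 2, some start succeeds with probability at most $Cn^{d+1}e^{-c\Gamma}+\mathbb P(\Omega^c)$. This is at most $1/n$ under the stated condition. □

### 7.5. Proof of Theorem 2

If the second term attains the minimum in (2), then $q\sqrt m/\lambda=\Gamma/d$. Otherwise $dq/\lambda\le m^{3/2}$, and $q\sqrt m/\lambda\le m^2/d\le d$. This proves the bound on $\nu$. Also $\nu\le2p+1$, by (3).

Orthonormal contrasts of $\nu$ regular observations form a matrix $A=[Z\Lambda^{1/2},E]$, where $Z$ and $E$ are independent normal matrices with $\nu-1\ge2d$ rows. By (F4), with probability at least $c$,

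$$\sigma_d(Z)\ge c\sqrt\nu,\qquad \|E\|\le C(\sqrt\nu+\sqrt q).$$

For the fitted subspace, $\|A\Pi\|=\sigma_{d+1}(A)\le\|E\|$. Hence $\sigma_d(Z)\|\Sigma_0^{1/2}\Pi\|\le2\|E\|$. The matrix $\Pi\Sigma_0\Pi$ has rank at most $m$, so

$$\tau\le\sqrt q+C\sqrt m\,(1+q/\nu)\le C\lambda/K\le\lambda/2 .$$

The constants in this display are absolute, so the last inequality holds for large $K$. Lemma 3 now gives an interval $I$ for which the fit is $I$-narrow with probability at least $c/\sqrt m$.

Condition on the values of $s$, with at least $(1-\varepsilon-\eta)n$ regular observations in each group, as holds on $\Omega$. The proportion of regular $\nu$-subsets of a group with an $I$-narrow fit is a U-statistic with values in $[0,1]$. By the inequality of Hoeffding (1963), it falls below its mean by $t$ with probability at most $\exp(-2\lfloor n_0/\nu\rfloor t^2)$, where $n_0$ is the number of regular observations. Since $n/(\nu m)\ge p^2/3$, all $k$ proportions are at least $c/(2\sqrt m)$, except with probability $ke^{-cp^2}$.

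Given such a sample in $\Omega$, a random $\nu$-subset is regular with probability at least $\{(1-\varepsilon)/2\}^\nu$. By Proposition 3, a $\nu$-start succeeds with conditional probability at least

$$\Big[\Big(\frac{1-\varepsilon}{2}\Big)^{\nu}\frac{c}{2\sqrt m}\Big]^k\ge e^{-C\nu}.$$

The starts are independent given the sample, so $\lceil4e^{C\nu}\rceil$ of them contain a success with overall probability at least 0.95. □
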